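# An Approximate Min-Max Theorem for Decomposition Trees with Applications to Graph Drawing and Sparse Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of splitting an $n$-vertex graph recursively into single vertices so that the numbers of edges leaving the pieces are small in $\ell_p$ norm. The main result is a randomized polynomial-time algorithm that finds one decomposition within a factor $O(\sqrt{\log n})$ of optimal for every $p\ge2$ at once. This is the factor that the Arora–Rao–Vazirani algorithm loses on a single cut, so the depth of the recursion adds nothing to it. The guarantee holds against a packing lower bound, and for $p=2$ it is the best possible against that bound.

As a consequence, any simple graph $G$ can be drawn in randomized polynomial time with $O((\mathrm{cr}(G)+\sum_v\deg(v)^2)\log n)$ crossings. For bounded degree, this approximates $\mathrm{cr}(G)+n$ within $O(\log n)$. Leighton and Rao obtained $O(\log^4n)$ for this problem, and the best earlier ratio we know of is $O(\log^2n)$. Our drawings have straight edges and vertices in convex position, and for such drawings the factor $\log n$ is necessary. For bounded-degree graphs we also find an elimination order within $O(\log n)$ of optimal in space and within $O(\log^{3/2}n)$ of optimal in work.

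## 1 Introduction

### 1.1 Decomposition Trees

A *decomposition tree* of a graph $G=(V,E)$ is a rooted binary tree whose nodes are nonempty subsets of $V$. The root is $V$, the leaves are the singletons, and every other node is the disjoint union of its two children. Let $\partial U$ be the number of edges with exactly one end in $U$, and let $e(A,B)$ be the number of edges between disjoint sets $A$ and $B$. The *$p$-cost* of a decomposition tree $\mathcal T$ is

$$\mathrm{cost}_p(\mathcal T)=\sum_{U\in\mathcal T}(\partial U)^p. \tag{1}$$

Throughout, $n=|V|\ge2$, degrees are taken in $G$, and $\log$ denotes the logarithm to base 2.

Leighton and Rao [17] showed that an approximation algorithm for cuts, applied recursively, gives approximation algorithms for many other problems. Several of these problems are governed by (1). The 2-cost bounds the number of crossings in a drawing and the space used by Gaussian elimination, and the 3-cost bounds the work of the elimination.

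Such a recursion loses in two ways. Each cut is only approximately optimal, and the same lower bound is charged again at each of $\log n$ levels. The usual analysis multiplies the two losses. We show that for $p\ge2$ it is enough to pay the first.

The lower bound is defined as follows. Call a probability distribution $\mu$ on $U$ *diffuse* if no vertex has mass above $1/2$. The *width* $w(U)$ is the least integer $w\ge0$ such that, for every diffuse $\mu$ on $U$, there is a partition $U=A\cup B$ with $\mu(A),\mu(B)\ge1/4$ and $e(A,B)\le w$. A decomposition has to pay separately for disjoint sets of large width. We therefore define the *packing number*

$$\Lambda_p(U)=\max\sum_i w(U_i)^p+\sum_{v\in U}\deg(v)^p, \tag{2}$$

where the maximum is over all partitions $\{U_i\}$ of $U$.

**Theorem 1** *There are an absolute constant $C$ and a randomized algorithm, running in expected polynomial time, that for any $n$-vertex graph outputs a decomposition tree $\mathcal T$ such that, for every real $p\ge2$,*

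$$\tfrac12\Lambda_p(V)\ \le\ \min_{\mathcal T'}\mathrm{cost}_p(\mathcal T')\ \le\ \mathrm{cost}_p(\mathcal T)\ \le\ \big(C\sqrt{\log n}\big)^p\,\Lambda_p(V). \tag{3}$$

For $p=2$, the gap in (3) cannot be narrowed by more than a constant factor, whatever the running time. The square grid has $\Lambda_2(V)=O(n)$, while each of its decomposition trees has 2-cost $\Omega(n\log n)$ (see Section 3).

The rest of this section explains the method, states the applications and reviews earlier work. Theorem 1 is proved in Section 2, and the applications in Sections 3 and 4. Section 5 discusses the prospects for further improvement.

### 1.2 Proof Method

The algorithm of Arora, Rao and Vazirani [3] computes a metric by semidefinite programming and rounds it to a cut, losing a factor of up to $\sqrt{\log n}$. Our proof rests on a trade-off: a metric that is hard to round can be reused for many levels of the recursion.

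Roughly, if the rounding loses a factor $\lambda$, then the small balls of the metric contain only a $2^{-\lambda^2}$ fraction of the vertices. Such a metric remains a good fractional cut until the pieces have shrunk by a factor $2^{\lambda^2}$. We keep it, and choose the later cuts so that they divide its total edge length as well as the boundary. The sum of squares then decays geometrically from level to level. One cut has cost $\lambda^2$ times too much, but it pays for $\lambda^2$ levels.

There are two obstacles. A metric may be hard to round in one region while the lower bound lies in another. We deal with this by removing the easy region and solving again until the optimum stops falling (Lemma 2). Also, the newly cut edges may gather in one small ball, where the old metric cannot divide them. But such a ball has few vertices and can be cut off cheaply. A single potential function accounts for all cases.

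### 1.3 Approximating Routing Trees

A decomposition tree can be viewed as a network that carries each edge of $G$ along the path between two leaves. The link above $U$ then has load $\partial U$. Taking $p$th roots in (3) shows that our tree minimizes the $\ell_p$ norm of the loads to within $O(\sqrt{\log n})$, simultaneously for all $2\le p\le\infty$.

The usual recursion, run with the cuts of [3], gives $O(\log^{1/2+1/p}n)$. The case $p=\infty$ is the carving width of Seymour and Thomas [21], whose approximation was studied by Khuller, Raghavachari and Young [15]. For that case alone we claim nothing new.

### 1.4 Approximating Crossing Numbers

Let $\mathrm{cr}(G)$ be the least number of crossings in a drawing of $G$ in the plane. A drawing is *convex* if the vertices are in convex position and the edges are straight segments.

**Theorem 2** *There is a randomized algorithm, running in expected polynomial time, that for any simple $n$-vertex graph $G$ finds a convex drawing whose number of crossings is*

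$$O\Big(\big(\mathrm{cr}(G)+\sum_{v}\deg(v)^2\big)\log n\Big).$$

The theorem gives:

1. an $O(\log n)$ approximation algorithm for $\mathrm{cr}(G)+n$ on bounded-degree graphs;
2. an $O(\log n)$ approximation algorithm for $\mathrm{cr}(G)$ itself on graphs with $|E|\ge4n$ and maximum degree $O((|E|/n)^2)$, which include all regular graphs of degree at least 8; and
3. the same two guarantees for the rectilinear and convex crossing numbers.

Item 2 holds because $\mathrm{cr}(G)=\Omega(|E|^3/n^2)$ when $|E|\ge4n$ [16], and this absorbs the degree term. Item 3 holds because both parameters lie between $\mathrm{cr}(G)$ and the number of crossings in our drawing.

### 1.5 Application to Sparse Gaussian Elimination

Let $G$ be the graph of the nonzero entries of a symmetric positive definite matrix. Eliminating a vertex makes its remaining neighbors pairwise adjacent. Given an elimination order, let $k_v$ be one plus the number of remaining neighbors of $v$ when $v$ is eliminated. The *space* of the order is $\sum_vk_v$ and its *work* is $\sum_vk_v^2$. Up to constant factors, these are the storage and the operation count of the Cholesky factorization.

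**Theorem 3** *For any simple $n$-vertex graph of maximum degree $\Delta\ge1$, a randomized algorithm finds in expected polynomial time an elimination order whose space is $O(\Delta^2\log n)$ times optimal and whose work is $O(\Delta^3\log^{3/2}n)$ times optimal.*

The space counts the original entries as well as the fill. The theorem does not approximate the fill alone.

### 1.6 Previous Work

Bhatt and Leighton [6] reduced graph drawing to recursive bisection, and Leighton and Rao [17] used this reduction to approximate $\mathrm{cr}(G)+n$ within $O(\log^4n)$ for bounded degree. Even, Guha and Schieber [11] improved the ratio to $O(\log^3n)$, which becomes $O(\log^2n)$ with the cuts of [3]; see [9]. Approximating the crossing number with no additive term is a different problem. Chuzhoy and Tan [10] obtained a subpolynomial ratio for it on graphs of low degree.

Shahrokhi, Sýkora, Székely and Vrt'o [22] proved that convex drawings as good as those of Theorem 2 exist, and that the grid needs the logarithmic factor. To reach this bound, their construction starts from a near-optimal drawing of $G$. Theorem 2 reaches it from the graph alone.

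For elimination orders, Agrawal, Klein and Ravi [1] proved ratios of $O(\sqrt\Delta\log^4n)$ for space and $O(\Delta\log^6n)$ for work. Their dependence on $\Delta$ is better than ours. For bounded degree, the usual recursion mentioned in Section 1.3 would give $O(\log^2n)$ and $O(\log^{5/2}n)$.

The idea of charging an expensive cut to the progress it makes is due to Seymour [20] and was developed by Even, Naor, Rao and Schieber [12]. It was combined with semidefinite programming for linear arrangement in [8, 13]. Related savings for min-max layout problems such as cutwidth appear in [4, 2]. These works treat sums or maxima of cut sizes, whereas we need sums of their powers.

The rounding step that we use (Lemma 1) is not new in substance. Chang, Naor and Ren [7] showed that the loss in [3] is governed by the local growth of the metric, and Lemma 1 is a simple form of their result. We include a proof, which follows the presentation of [3] by Barak and Steurer [5]. The new ingredients are Lemma 2 and the recursion built on it.

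## 2 Proof of Theorem 1

### 2.1 The Lower Bound

Let $\mathcal T$ be any decomposition tree, and let $\{U_i\}$ be a partition of $V$. For each $i$ with $w(U_i)>0$, choose a diffuse distribution $\mu_i$ on $U_i$ for which every partition of $U_i$ into parts of mass at least $1/4$ cuts at least $w(U_i)$ edges.

Walk down from the root, always taking the child of larger $\mu_i$-mass, and stop at the first node $X_i$ of mass at most $1/2$. Its mass exceeds $1/4$, so at least $w(U_i)$ edges of $G[U_i]$ leave $X_i$. The graphs $G[U_i]$ are edge-disjoint, and so every node $X$ satisfies

$$(\partial X)^p\ \ge\ \Big(\sum_{i:X_i=X}w(U_i)\Big)^p\ \ge\ \sum_{i:X_i=X}w(U_i)^p.$$

Hence $\mathrm{cost}_p(\mathcal T)\ge\sum_iw(U_i)^p$. The leaves alone give $\mathrm{cost}_p(\mathcal T)\ge\sum_v\deg(v)^p$. Adding these proves the first inequality of (3). The second is trivial, and the rest of the section proves the third.

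### 2.2 Metrics

In this section a *metric* on $U$ is a function $d(u,v)=\|x_u-x_v\|^2$, defined by Euclidean vectors $x_u$, that satisfies the triangle inequality. Distinct vertices may be at distance zero. Balls are closed and are centered at vertices of $U$. The *volume* $\mathrm{vol}(d)$ is the sum of $d(u,v)$ over the edges of $G[U]$.

We will often cut by *sweeping*. Given a nonempty $Z\subseteq U$ and $0\le a<b$, choose $r\in[a,b)$ to minimize the number of edges between $\{v:d(v,Z)\le r\}$ and the rest of $U$. A uniformly random $r$ cuts an edge $uv$ with probability at most $d(u,v)/(b-a)$. So the sweep cuts at most $\mathrm{vol}(d)/(b-a)$ edges.

The *mean distance* under a distribution $\mu$ is $\sum_{u,v}\mu(u)\mu(v)d(u,v)$. We say that $d$ is *feasible* for $(U,\mu)$ if $d\le1$ and the mean distance is at least $1/4$.

Minimizing the volume of a feasible metric is a semidefinite program. For diffuse $\mu$ the program is strictly feasible, as one sees by setting all distances between distinct vertices to $0.9$. Its optimum is at most $w(U)$, because a partition into parts of mass at least $1/4$ defines a 0-1 metric with mean distance at least $3/8$.

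Let $\mathrm{Relax}(U,\mu)$ be a feasible metric whose volume is within an additive 1 of the optimum. It can be computed in polynomial time. If $G[U]$ has an edge then $w(U)\ge1$, and otherwise every volume is zero. Thus, for diffuse $\mu$,

$$\mathrm{vol}(\mathrm{Relax}(U,\mu))\le2w(U). \tag{4}$$

As is customary, we describe the rounding using real arithmetic and exact Gaussian variables. We fix the constant $c=2^{-54}$, and make no attempt to optimize constants.

### 2.3 Rounding a Metric Covered by Few Balls

**Lemma 1** *Let $d\le1$ be a metric on $W$, and let $\mu$ be a distribution on $W$ with mean distance at least $1/8$. Suppose that $K$ given balls of radius $3c$ cover the support of $\mu$. Then in expected polynomial time one can find a partition $W=A\cup B$ with*

$$\mu(A),\mu(B)\ge c\qquad\text{and}\qquad e(A,B)\le \frac{\sqrt{\log 2K}}{c}\,\mathrm{vol}(d).$$

**Proof.** Until the final sweep we consider only vertices in the support of $\mu$. For each such $v$, let $y_v$ be the vector of the center of a given ball that contains $v$. Then $\|y_u-y_v\|^2$ is at most 1 and differs from $d(u,v)$ by at most $6c$. Draw a standard Gaussian vector $g$ and put $X_v=\langle g,y_v\rangle$.

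We first find two sets whose projections are far apart. The mean of $\|y_u-y_v\|^2$ is at least $3/32$, so the pairs for which it is at least $1/16$ have $(\mu\times\mu)$-measure at least $1/32$. Each such pair has $|X_u-X_v|\ge1/4$ with probability at least $1/4$. Hence, with probability at least $2^{-8}$, the pairs with $|X_u-X_v|\ge1/4$ have measure at least $2^{-8}$.

Suppose this happens. Let $a$ be least and $b$ greatest such that the sets

$$P=\{v:X_v\le a\},\qquad Q=\{v:X_v\ge b\}$$

each have mass at least $2^{-10}$. The pairs with a member projecting outside $[a,b]$ have measure less than $2^{-8}$. Therefore $b-a\ge1/4$.

Next put $k=\lceil\sqrt{2\ln 2K}\rceil$ and $\delta=3c/k$, so that $\delta\ge c/\sqrt{\log 2K}$. Call an ordered pair $(u,v)$ *stretched* if $d(u,v)\le\delta$ and $X_v-X_u\ge1/4$. For every $g$, let $\phi$ be a nonnegative function on the stretched pairs that has the largest total $|\phi|$ subject to

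$$\mathrm{out}(u):=\sum_v\phi(u,v)\le\mu(u),\qquad \mathrm{in}(v):=\sum_u\phi(u,v)\le\mu(v).$$

By the max-flow min-cut theorem, we can find a set of vertices of mass at most $|\phi|$ that meets every stretched pair.

We claim that $\mathbf E|\phi|\le2^{-21}$. Replacing $g$ by $-g$ reverses all stretched pairs, so we may choose $\phi$ in such a way that it is reversed too. Then $\mathbf E\,\mathrm{out}(u)=\mathbf E\,\mathrm{in}(u)$. Call this number $q_u$, and note that $\sum_uq_u\le1$. For $0\le j\le k$, define

$$Y_u^j=\max\{X_z-X_u:\ d(u,z)\le j\delta\},\qquad F_j=\sum_uq_u\,\mathbf EY_u^j.$$

The variable $Y_u^j$ is nonnegative. It is the maximum of at most $K$ distinct centered Gaussians, each of variance at most $k\delta+6c=\sigma^2$, where $\sigma=3\sqrt c$. Two standard facts about such a maximum are that its mean is at most $\sigma\sqrt{2\ln K}$ and that its variance is at most $\sigma^2$. (The second follows from the Gaussian Poincaré inequality.) In particular, $F_0\ge0$ and $F_k\le\sigma k$.

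If $(u,v)$ is stretched and $j<k$, the triangle inequality gives $Y_u^{j+1}\ge Y_v^j+1/4$. Multiplying by $\phi(u,v)$ and summing, we get

$$\sum_u\mathrm{out}(u)\,Y_u^{j+1}\ \ge\ \sum_v\mathrm{in}(v)\,Y_v^j+\frac{|\phi|}4.$$

Take expectations. Replacing each $Y$ by its mean changes the expectation of either sum by at most $\sum_u\mu(u)\sigma=\sigma$. Therefore

$$F_{j+1}\ge F_j+\tfrac14\mathbf E|\phi|-2\sigma.$$

Summing over $j<k$ gives $\mathbf E|\phi|\le12\sigma\le2^{-21}$, as claimed.

By Markov's inequality, $|\phi|>2^{-11}$ with probability at most $2^{-10}$. So with probability at least $2^{-9}$ we have both $b-a\ge1/4$ and $|\phi|\le2^{-11}$. We draw $g$ repeatedly until both hold.

Now delete from $P$ and $Q$ the set that meets all stretched pairs. The remainders $P'$ and $Q'$ have mass at least $2^{-11}\ge c$ each, and their distance exceeds $\delta$. Sweeping from $P'$ over $[0,\delta)$ gives the required partition of $W$. ∎

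### 2.4 Finding a Cut or a Reusable Metric

The next lemma takes a budget $\tau$. It either finds a balanced cut of size $O(\tau)$, or isolates a set that has both large width and a metric with small balls.

**Lemma 2** *Let $\mu$ be a distribution on $U$ in which no vertex has mass above $1/3$. Let $\tau>0$ and $\lambda_0\ge1$, and suppose we are given a feasible metric for $(U,\mu)$ of volume at most $\tau/\lambda_0$. Then in expected polynomial time one can find a partition $U=A\cup B$ with $e(A,B)\le4\tau/c$ for which one of the following holds.*

*(a) Both $\mu(A)$ and $\mu(B)$ are at least $c/2$.*

*(b) We have $\mu(B)\le1/16$, where $B$ may be empty. In addition, we obtain a number $\lambda$ with $\lambda_0\le\lambda\le\sqrt{\log|U|}$ and*

$$w(A)\ge\frac{\tau}{4\lambda},$$

*together with a metric on $A$ of volume at most $\tau/(c\lambda)$ in which every ball of radius 1 has at most $2^{-\lambda^2}|U|$ vertices.*

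**Proof.** Write $\mu_W$ for $\mu$ conditioned on $W$. We maintain a set $W$ with $\mu(W)\ge15/16$, a number $\lambda$, and a feasible metric $d$ for $(W,\mu_W)$ of volume at most $\tau/\lambda$. Initially $W=U$, $\lambda=\lambda_0$, and $d$ is the given metric.

In each round, let $Z$ be the set of vertices of $W$ whose ball of radius $c$ has more than $2^{-\lambda^2}|U|$ vertices. Sweep from $Z$ over $[0,c)$ to obtain a set $H\supseteq Z$, taking $H$ empty if $Z$ is empty. Put $W'=W\setminus H$. The sweep cuts at most $\tau/(c\lambda)$ edges. Since $\lambda$ will double from round to round, all of these sweeps together cut at most $2\tau/c$ edges. There are three cases.

*Case 1: $\mu(W')<1/32$.* Then $\mu_W(H)\ge29/30$, so the mean distance under $\mu_H$ is at least $1/4-2/30>1/8$.

Choose a maximal subset of $Z$ with pairwise distances greater than $2c$. The balls of radius $c$ about its members are disjoint, so it has $K\le2^{\lambda^2}$ members. The balls of radius $3c$ about them cover $H$.

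Apply Lemma 1 to $W$ and $\mu_H$. It splits $W$ into two parts of $\mu$-mass at least $c/2$, and the number of edges it cuts is at most

$$\frac{\sqrt{\lambda^2+1}}{c}\cdot\frac\tau\lambda\le\frac{2\tau}c.$$

Adding $U\setminus W$ to either part gives outcome (a).

*Case 2: $1/32\le\mu(W')<15/16$.* The partition into $W'$ and $U\setminus W'$ gives outcome (a).

*Case 3: $\mu(W')\ge15/16$.* The distribution $\mu_{W'}$ is diffuse, so we can compute $d'=\mathrm{Relax}(W',\mu_{W'})$. If $\mathrm{vol}(d')\le\tau/(2\lambda)$, we start another round with $W'$, $2\lambda$ and $d'$.

Otherwise we stop and output $A=W'$ and $B=U\setminus W'$, with the old metric $d/c$ restricted to $A$. By (4), we have $w(A)\ge\mathrm{vol}(d')/2>\tau/(4\lambda)$. Since $A$ avoids $Z$, the unit balls of the output metric have at most $2^{-\lambda^2}|U|$ vertices. Each contains its center, so $\lambda^2\le\log|U|$. This is outcome (b).

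Once $\lambda^2>\log|U|$, we have $Z=W$ and Case 1 applies. Hence the procedure ends after $O(\log n)$ rounds. ∎

### 2.5 The Algorithm

Put $\epsilon=c/8$ and $M=64/c^2$. The algorithm works on *jobs* $(U,d,\lambda,m)$, where $d$ is a metric on $U$ and $\lambda,m\ge1$. Every job satisfies

$$\text{each ball of radius 1 has at most } m \text{ vertices},\qquad\text{and}\qquad |U|\le2^{\lambda^2}m. \tag{5}$$

Each job is marked either *plain* or *guided*. The plain job on $U$ is $(U,0,1,|U|)$. A guided job carries a metric found at an earlier step.

The *weight* of a vertex $v$ in a job is

$$\nu(v)=e(\{v\},V\setminus U)+M\lambda\sum_{u\in U:\ uv\in E}d(u,v).$$

The weight of the job is

$$N=\nu(U)=\partial U+2M\lambda\,\mathrm{vol}(d). \tag{6}$$

When we say that a subset $A\subseteq U$ *inherits* the job, we mean the following. If the job is plain, $A$ receives the plain job on $A$. If it is guided, $A$ receives the guided job $(A,d|_A,\lambda,m)$. In both cases (5) is preserved, and the new job has weight at most

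$$\nu(A)+e(A,U\setminus A). \tag{7}$$

We begin with the plain job on $V$. Jobs with at most one vertex are discarded. Every other job is replaced according to the first rule that applies to it.

**Rule 1.** *The job is guided, and some ball of radius $1/2$ has weight at least $N/3$.*

Sweep from the center of this ball over $[1/2,1)$, and let $A$ be the resulting ball. By (6), the sweep cuts at most $2\,\mathrm{vol}(d)\le N/M\le\epsilon N$ edges. By (5), $|A|\le m$. Give $A$ the plain job, and let $B=U\setminus A$ inherit.

**Rule 2.** *The job is plain, and either some vertex has weight at least $N/3$, or else $\mathrm{Relax}(U,\nu/N)$ has volume greater than $N/M$.*

Let $d_0$ be the result of Relax for the uniform distribution on $U$. Replace the job by the guided job

$$\big(U,\ 16d_0,\ 1,\ \tfrac{15}{16}|U|\big).$$

To check (5), suppose that a $d_0$-ball of radius $1/16$ contains a fraction $y$ of $U$. Feasibility gives $1/4\le y^2/8+(1-y^2)$, and so $y\le\sqrt{6/7}<15/16$.

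**Rule 3.** *Neither of the rules above applies.*

Then $N>0$, and no vertex has mass above $1/3$ under $\mu=\nu/N$. We apply Lemma 2 with

$$\tau=2N/M,\qquad\lambda_0=2\lambda.$$

For this we need a feasible metric of volume at most $N/(M\lambda)$. If the job is plain, $\mathrm{Relax}(U,\mu)$ is such a metric, because Rule 2 did not apply. If the job is guided, we use

$$\hat d=\frac{2d}{1+2d}=\int_0^\infty(1-e^{-2td})\,e^{-t}\,dt.$$

By Schoenberg's theorem [19], each $1-e^{-2td}$ is a squared Euclidean distance, and hence so is $\hat d$. The triangle inequality holds because $x\mapsto2x/(1+2x)$ is increasing, concave and zero at zero. Clearly $\hat d\le1$. Since Rule 1 did not apply, a random pair has $d>1/2$ with probability at least $2/3$, so the mean of $\hat d$ is at least $1/3$. Finally, (6) gives $\mathrm{vol}(\hat d)\le2\,\mathrm{vol}(d)\le N/(M\lambda)$.

The lemma returns a partition with $e(A,B)\le4\tau/c=\epsilon N$.

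- In outcome (a), both parts inherit.
- In outcome (b), let $\lambda'$ and $d'$ be the number and the metric returned. Then $B$ inherits, and $A$ receives the guided job $(A,d',\lambda',m')$ with $m'=2^{-\lambda'^2}|U|$.

The last job satisfies (5) and has $m'\ge1$. Since $\lambda'\ge2\lambda$, condition (5) for the old job gives

$$\log m'\le\log m+\lambda^2-\lambda'^2\le\log m-\tfrac34\lambda'^2. \tag{8}$$

The distinct nonempty sets that occur in jobs form a decomposition tree $\mathcal T$, which we output. The algorithm does not depend on $p$.

No rule increases $m$. A step that does not split its set either turns a guided job into a plain one, or multiplies $m$ by at most $15/16$. Steps of the first kind cannot occur twice in a row, and $1\le m\le n$ throughout. So each of the $n-1$ internal nodes of $\mathcal T$ takes $O(\log n)$ steps, and the expected running time is polynomial.

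### 2.6 The Cost of the Tree

Fix $p\ge2$, and write $\Lambda=\Lambda_p$ and $L=\log n$. It is immediate from (2) that $\Lambda(A)+\Lambda(B)\le\Lambda(A\cup B)$ for disjoint $A$ and $B$. Also, $\Lambda(U)$ is at least $w(U)^p$, and at least $\deg(v)^p$ for every $v\in U$.

Put $D=(4M^2)^pL^{p/2-1}$. The *potential* of a job is

$$\Psi=(\theta N)^p+D\,\Lambda(U)\log m, \tag{9}$$

where $\theta=1$ for a plain job and $\theta=2$ for a guided one. We call the two summands the *weight term* and the *size term*. Both are nonnegative. Because $m$ never increases and $\Lambda$ is superadditive, no step increases the sum of the size terms.

**Lemma 3** *A step applied to a job of weight $N$ lowers the total potential by at least $\epsilon N^p$.*

**Proof.** We check each rule.

*Rule 1.* The plain job on $A$ has weight at most $(1+\epsilon)N$. By (7), the guided job on $B$ has weight at most $(2/3+\epsilon)N$. So the new weight terms sum to at most

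$$(2N)^p\Big[\Big(\frac{1+\epsilon}2\Big)^p+\Big(\frac23+\epsilon\Big)^p\Big]\le\frac34(2N)^p.$$

*Rule 2.* Either some vertex has degree at least $N/3$, or (4) gives $w(U)>N/(2M)$. In both cases $N\le2M\Lambda(U)^{1/p}$. By (4) and (6), the new job has weight at most

$$N+64M\,w(U)\le66M\Lambda(U)^{1/p}.$$

Its weight term is therefore at most $(132M)^p\Lambda(U)$. The size term falls by

$$D\,\Lambda(U)\log\tfrac{16}{15}\ \ge\ \tfrac1{11}(4M^2)^p\Lambda(U)\ \ge\ (132M)^p\Lambda(U).$$

This pays for the new weight term, and the whole of the old weight term $N^p$ is released.

*Rule 3, outcome (a).* Let $x=\mu(A)$, so that $4\epsilon\le x\le1-4\epsilon$. By (7), the new weight terms sum to at most $(\theta N)^p$ times

$$
\begin{aligned}
(x+\epsilon)^p+(1-x+\epsilon)^p&\le(x+\epsilon)^2+(1-x+\epsilon)^2\\
&=1-2x(1-x)+2\epsilon+2\epsilon^2\ \le\ 1-\epsilon.
\end{aligned}
$$

*Rule 3, outcome (b).* By (7), the weight term of $B$ is at most $(1/16+\epsilon)^p(\theta N)^p\le(1-\epsilon)(\theta N)^p$. It is therefore enough to pay for the weight term of $A$ out of the size terms.

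The job on $A$ has weight at most

$$(1+\epsilon)N+2M\lambda'\cdot\frac{\tau}{c\lambda'}=\Big(1+\epsilon+\frac4c\Big)N\le\frac{MN}2,$$

so its weight term is at most $(MN)^p$. On the other hand, Lemma 2 gives $w(A)\ge N/(2M\lambda')$ and $\lambda'^2\le L$. By (8), the size terms fall by at least

$$\frac34\lambda'^2D\,\Lambda(A)\ \ge\ \frac34\lambda'^2D\Big(\frac N{2M\lambda'}\Big)^p=\frac34(2MN)^p\Big(\frac L{\lambda'^2}\Big)^{p/2-1}\ \ge\ (MN)^p.$$

This completes the last case. ∎

The initial job has weight zero, so its potential is $DL\Lambda(V)=(4M^2\sqrt L)^p\Lambda(V)$. Discarding a job does not raise the total potential. Every internal node $U$ of $\mathcal T$ undergoes at least one step, and at that step $N\ge\partial U$ by (6). The leaves contribute $\sum_v\deg(v)^p\le\Lambda(V)$ to the cost. Lemma 3 now gives

$$\mathrm{cost}_p(\mathcal T)\le\Big(1+\frac{(4M^2\sqrt L)^p}{\epsilon}\Big)\Lambda(V)\le\big(C\sqrt{\log n}\big)^p\Lambda_p(V),$$

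with $C=8M^2/\epsilon$. The bound holds for every outcome of the random choices, which affect only the tree found and the running time. Theorem 1 is proved.

## 3 Proof of Theorem 2

We compare the 2-cost with the crossings of a drawing, and the packing number with $\mathrm{cr}(G)$. Both comparisons are standard; see [6, 11, 18, 22].

Given a decomposition tree $\mathcal T$, place the vertices around a circle in the left-to-right order of the leaves, with no three chords meeting at an interior point. Draw the edges as chords. Each node of $\mathcal T$ then occupies an arc of the circle. Associate with each edge $uv$ the path in $\mathcal T$ between the leaves $\{u\}$ and $\{v\}$.

Edges with a common end do not cross. Consider two edges with four distinct ends whose paths share no link of $\mathcal T$. The tree has maximum degree 3, so the paths share no node either, and some link separates one path from the other. Thus some arc contains both ends of one edge and neither end of the other, and the two chords do not cross.

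It follows that any two crossing edges both leave some node $U$ of $\mathcal T$. The number of crossings is therefore at most

$$\sum_{U\in\mathcal T}\binom{\partial U}2\le\tfrac12\,\mathrm{cost}_2(\mathcal T). \tag{10}$$

To bound the packing number we use the edge separator theorem of Gazit and Miller [14]. It applies to any planar graph with nonnegative vertex weights that sum to 1, none of them above $2/3$. It states that the vertices can be divided into two parts of weight at most $2/3$ that are joined by $O(\sqrt{\sum_v\deg(v)^2})$ edges, the degrees being those of the planar graph.

Let $\mu$ be a diffuse distribution on $U$. Take an optimal drawing of $G[U]$, and turn each crossing into a vertex of degree 4 and weight zero. Apply the separator theorem to the resulting planar graph. Each edge of $G[U]$ whose ends lie in different parts has one of its segments in the separator. Hence

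$$w(U)^2=O\Big(\mathrm{cr}(G[U])+\sum_{v\in U}\deg(v)^2\Big). \tag{11}$$

For any partition $\{U_i\}$ of $V$ we have $\sum_i\mathrm{cr}(G[U_i])\le\mathrm{cr}(G)$. Summing (11) gives

$$\Lambda_2(V)=O\Big(\mathrm{cr}(G)+\sum_v\deg(v)^2\Big). \tag{12}$$

Theorem 2 follows from (10), (12) and Theorem 1 with $p=2$. ∎

We can now justify the claims of tightness. Every convex drawing of the $n$-vertex square grid has $\Omega(n\log n)$ crossings [22]. The grid is planar and has bounded degree, so Theorem 2 is tight for convex drawings. By (10) and (12), the same example shows that (3) is tight for $p=2$.

## 4 Proof of Theorem 3

Space and work are the quantity $\sum_vk_v^{p-1}$ for $p=2$ and $p=3$, respectively. We treat the two cases together.

Let $\mathcal T$ be the tree of Theorem 1, and associate paths with edges as in Section 3. Give each node of $\mathcal T$ a *bag* consisting of the ends of all edges whose paths contain that node. Also put each $v$ in the bag of the leaf $\{v\}$. The bags containing a given vertex form a subtree, and every edge lies in a bag. So making each bag a clique produces a chordal supergraph $G'$ of $G$, in which every clique lies in a bag.

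We output a perfect elimination order of $G'$. Eliminating $G$ in this order creates only edges of $G'$. Now $\sum_vk_v^{p-1}$ counts the $p$-tuples that start with a vertex $v$ and continue with vertices that are either $v$ or remaining neighbors of $v$. Each such tuple lies in a clique of $G'$, and hence in a bag.

An edge whose path contains an internal node leaves one of that node's children $A$ and $B$. So the bag of that node has at most $2(\partial A+\partial B)$ vertices. The bag of $\{v\}$ has $1+\deg(v)$ vertices. Consequently, our order satisfies

$$\sum_vk_v^{p-1}=O\big(n+\mathrm{cost}_p(\mathcal T)\big)=O\big(n+\Lambda_p(V)\log^{p/2}n\big). \tag{13}$$

Now consider an arbitrary order, with parameters $k_v^*$. Let $G^*$ be the chordal graph consisting of $G$ and all the edges that this order creates. For a nonempty $U\subseteq V$, let $\omega$ be the size of a largest clique in $G^*[U]$.

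The graph $G[U]$ has a tree decomposition with bags of size at most $\omega$. Given a diffuse $\mu$ on $U$, the removal of some bag leaves components of mass at most $1/2$. Delete the at most $\Delta\omega$ edges incident to that bag. Every component of what remains has mass at most $1/2$, so the components can be grouped into two parts of mass at least $1/4$. Hence $w(U)\le\Delta\omega$.

The vertices of the clique, taken in reverse elimination order, have values $k_v^*$ of at least $1,2,\dots,\omega$. Therefore

$$\sum_{v\in U}(k_v^*)^{p-1}\ge\frac{\omega^p}p\ge\frac{w(U)^p}{p\Delta^p}.$$

Summing over a partition of $V$, and using $k_v^*\ge1$ for the degree term, we get

$$\Lambda_p(V)\le(p+1)\Delta^p\sum_v(k_v^*)^{p-1}.$$

Since also $n\le\sum_v(k_v^*)^{p-1}$, substituting into (13) proves Theorem 3. ∎

## 5 Remarks

The grid shows only that convex drawings cannot do better. We have not proved that the ratio $O(\log n)$ is optimal for general drawings. However, lowering its exponent would beat the $\sqrt{\log n}$ guarantee of [3] for a natural cut problem, in slightly superpolynomial time. Recall that the *flux* of a graph is the minimum of $\partial U/|U|$ over nonempty sets with $|U|\le n/2$.

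**Proposition 4** *Suppose that, for some fixed $0<\gamma<1$, the quantity $\mathrm{cr}(G)+\sum_v\deg(v)^2$ can be approximated within $O(\log^{1-\gamma}n)$ in polynomial time on all simple graphs. Fix $a>0$ and $\Delta$. Then, given $\alpha\ge\log^{-a}n$ and a graph of even order $n$ and maximum degree $\Delta$, one can distinguish the following two cases in time $n^{O(\log\log n)}$:*

*(i) some bisection cuts at most $\alpha n$ edges;*

*(ii) the flux is at least $R\alpha$, where $R=\log^{1/2-\gamma/3}n$.*

**Proof.** We may assume that $n$ is large. Let $t=\lceil(2a+1)\log\log n\rceil$. Apply the approximation algorithm to the Cartesian power $G^t$, which has $n_1=n^t$ vertices. Let $\Gamma$ be the quantity being approximated for this graph.

In case (i), build a decomposition tree whose first $t$ levels apply the bisection to successive coordinates. A node at depth $i\le t$ has boundary at most $2i\alpha n_1/2^i$, so these levels have 2-cost $O(\alpha^2n_1^2)$. Below depth $t$, halve the sets arbitrarily. The degree is at most $\Delta t$, so this adds $O(\Delta^2t^2n_1^2/2^t)=O(\alpha^2n_1^2)$. The 2-cost includes the squared degrees, and (10) therefore gives $\Gamma=O(\alpha^2n_1^2)$.

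In case (ii), every vertex set $U$ of $G$ satisfies $\partial U\ge R\alpha n\,\mathrm{Var}(1_U)$, with the variance taken under the uniform distribution. Apply this on each axis-parallel line of $G^t$ and sum. The Efron–Stein inequality gives $\partial U\ge R\alpha n_1\mathrm{Var}(1_U)$ for every vertex set of $G^t$. Thus the vertex set of $G^t$ has width $\Omega(R\alpha n_1)$, and (11) gives $\Gamma=\Omega(R^2\alpha^2n_1^2)$.

The approximation ratio on $G^t$ is $O((t\log n)^{1-\gamma})=o(R^2)$, which separates the two cases. ∎

We leave the following questions open.

1. Can the $\ell_p$ norm of the loads be approximated within $O(\sqrt{\log n})$ for $1\le p<2$?
2. Is there a version of Theorem 1 for vertex separators that reduces the dependence on $\Delta$ in Theorem 3?
3. Can the same method approximate $\sqrt2$-bifurcators within $O(\sqrt{\log n})$?

## 6 Acknowledgements

The problem and the overall approach come from the paper of Leighton and Rao. Balancing the boundary of a piece during the recursion is an idea from [6, 11]. Lemma 1 rests on [3, 5, 7], as explained in Section 1.6.

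## References

[1] A. Agrawal, P. Klein, and R. Ravi. Cutting down on fill using nested dissection: provably good elimination orderings. In *Graph Theory and Sparse Matrix Computation*. Springer, 1993.

[2] A. Anand. Greedy region growing: improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more. arXiv:2610.17237, 2026.

[3] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM*, 56(2), 2009.

[4] N. Bansal, D. Katzelnick, and R. Schwartz. On approximating cutwidth and pathwidth. In *FOCS*, 2024.

[5] B. Barak and D. Steurer. *Proofs, Beliefs, and Algorithms through the Lens of Sum-of-Squares*. Lecture notes, 2016.

[6] S. N. Bhatt and F. T. Leighton. A framework for solving VLSI graph layout problems. *Journal of Computer and System Sciences*, 28(2), 1984.

[7] A. Chang, A. Naor, and K. Ren. Optimal rounding for sparsest cut. In *STOC*, 2025. Full version: Random zero sets with local growth guarantees.

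[8] M. Charikar, M. T. Hajiaghayi, H. Karloff, and S. Rao. $\ell_2^2$ spreading metrics for vertex ordering problems. *Algorithmica*, 56(4), 2010.

[9] J. Chuzhoy, Y. Makarychev, and A. Sidiropoulos. On graph crossing number and edge planarization. In *SODA*, 2011. arXiv:1010.3976.

[10] J. Chuzhoy and Z. Tan. A subpolynomial approximation algorithm for graph crossing number in low-degree graphs. In *STOC*, 2022.

[11] G. Even, S. Guha, and B. Schieber. Improved approximations of crossings in graph drawings and VLSI layout areas. *SIAM Journal on Computing*, 32(1), 2002.

[12] G. Even, J. Naor, S. Rao, and B. Schieber. Divide-and-conquer approximation algorithms via spreading metrics. *Journal of the ACM*, 47(4), 2000.

[13] U. Feige and J. R. Lee. An improved approximation ratio for the minimum linear arrangement problem. *Information Processing Letters*, 101(1), 2007.

[14] H. Gazit and G. L. Miller. Planar separators and the Euclidean norm. In *SIGAL International Symposium on Algorithms*, 1990.

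[15] S. Khuller, B. Raghavachari, and N. Young. Designing multi-commodity flow trees. *Information Processing Letters*, 50(1), 1994.

[16] F. T. Leighton. *Complexity Issues in VLSI*. MIT Press, 1983.

[17] T. Leighton and S. Rao. An approximate max-flow min-cut theorem for uniform multicommodity flow problems with applications to approximation algorithms. In *FOCS*, pages 422–431, 1988.

[18] J. Pach, F. Shahrokhi, and M. Szegedy. Applications of the crossing number. *Algorithmica*, 16(1), 1996.

[19] I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44(3), 1938.

[20] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15(2), 1995.

[21] P. D. Seymour and R. Thomas. Call routing and the ratcatcher. *Combinatorica*, 14(2), 1994.

[22] F. Shahrokhi, O. Sýkora, L. A. Székely, and I. Vrt'o. The gap between crossing numbers and convex crossing numbers. In *Towards a Theory of Geometric Graphs*, Contemporary Mathematics 342. American Mathematical Society, 2004.
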